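# Lorentzian-squared correlations in the exponentially mixing regime of the random field Ising model on $\mathbb Z^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Ising ferromagnet on $\mathbb Z^d$, $d\ge2$, at positive temperature, in i.i.d. random fields with any non-degenerate law. We assume only that the mean influence of a boundary condition decays exponentially. This holds, for instance, for Gaussian fields of any strength at every temperature in $d=2$, and for all fields above the critical temperature of the pure model in every dimension. We prove that the averaged connected and disconnected correlation functions have the same correlation length, with prefactors $|x|^{-(d-1)/2}$ and $|x|^{-(d-3)/2}$ respectively. The disconnected structure factor has a double pole of strictly positive weight at the position of the simple pole of the connected one. The proof is non-perturbative and uses four real replicas, with no analytic continuation in their number.

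## I. Introduction

A ferromagnet in a quenched random field has two different two-point functions. The connected one measures thermal fluctuations, and the disconnected one measures the fluctuations of the local magnetizations from sample to sample. In the Gaussian approximation their Fourier transforms are a Lorentzian, $(k^2+m^2)^{-1}$, and a squared Lorentzian, $(k^2+m^2)^{-2}$. This double pole underlies the perturbative theory of the random field Ising model (RFIM), and it gives the standard line shape for scattering experiments on random field magnets [1–3].

It is not evident that the double pole survives for Ising spins beyond perturbation theory. Two correlation lengths must coincide exactly, and a certain coefficient must not vanish. For chains and tree-like graphs, Lucibello, Morone and Rizzo [4] identified the mechanism. Two sectors of the replicated transfer matrix become degenerate as the number of replicas tends to zero, so that at distance $\ell$ the disconnected function contains a term $\ell\lambda^{\ell-1}$. They obtain a double pole provided that the two eigenvalues split at first order. Their computation rests on the cavity recursion, which is not available on a lattice.

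In this paper we prove the double pole on $\mathbb Z^d$, including the positivity of its coefficient, at every positive temperature at which the mean boundary influence decays exponentially. No small parameter is needed. In particular the result applies in the Griffiths regime, where the sample contains arbitrarily large ordered islands.

We represent the connected function by one percolation cluster, and the disconnected function by two clusters joined at a point. Both objects are then cut into independent blocks. The same blocks occur on the two sides of the junction, which is the counterpart of the degeneracy found in [4]. The freedom in the position of the junction gives the extra factor $|x|$.

The main difficulty is the average over the disorder. A long cluster is exponentially unlikely, and conditioning on it biases the fields. The joint law of fields and spins is not Markovian, and such laws need not even be Gibbsian [5]. Moreover, our assumption gives no control near the cluster itself. We overcome this with two estimates. The first shows that conditioning outside a ball multiplies the probability of any event about the fields deep inside it by at most a constant. The second shows that memory is lost exponentially fast along a conditioned cluster.

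We now place the result in the literature. In one dimension, a squared Lorentzian was found by Grinstein and Mukamel for a special field distribution [6]; see also [7]. For $d\ge2$, exponential upper bounds are known at strong disorder [8–10], in the plane [11,12], and above the pure critical temperature [13]. Both correlation functions were bounded in terms of the boundary influence in [14]. To our knowledge, neither sharp asymptotics nor the equality of the two correlation lengths had been obtained in these regimes.

Without disorder, sharp asymptotics are the subject of the Ornstein–Zernike theory of Campanino, Ioffe and Velenik [15]. It was extended to a uniform field by Ott [16], and recently to finite supercritical percolation clusters [17]. We take from this theory the skeletons, cones and local surgery of Section IV. The random memory lengths of Section V follow an idea of [18,19]. The two-replica representation is that of [20], and Lemma 2 is a version of the surface tension estimates of [12,14]. We prove all of these in the form needed here.

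Section II states the results. Section III introduces the replicas and controls the bias of the fields. Section IV describes the geometry of long clusters, and Section V derives exact renewal equations. These are solved in Section VI.

## II. Definitions and main results

Let $d\ge2$. We write $|x|$ for the $\ell^1$ norm, $\|x\|$ for the Euclidean norm, and $B(u,r)$ for the set of sites within $\ell^1$ distance $r$ of $u$. The Gibbs measure $\mu_V^\xi$ in a finite set $V$, with boundary condition $\xi$, has weights

$$\exp\Big(J\sum_{u\sim v}\sigma_u\sigma_v+\sum_u h_u\sigma_u\Big),\qquad 0<J<\infty .$$

The inverse temperature is absorbed in $J$ and $h$. The fields $h_u$ are i.i.d. real random variables that are not almost surely constant. No symmetry or moment condition is imposed. An overline denotes the average over the fields.

The boundary influence

$$\delta_{u,r}=\tfrac12\big(\langle\sigma_u\rangle^+_{B(u,r)}-\langle\sigma_u\rangle^-_{B(u,r)}\big)\in[0,1]$$

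is a function of the fields in $B(u,r)$. Our assumption is

$$\overline{\delta_{0,r}}\le Ce^{-cr}\quad\text{for some }C,c>0\text{ and all }r. \tag{H}$$

It is known to hold in each of the following cases:

- $d=2$, every $J$, and Gaussian fields with any mean and any positive variance ([11]; [12, Theorem 1.1]);
- every $d$ and every field law, when $J$ is below the critical coupling of the pure model [13, Corollary 1.6];
- every $d$ and $J$, for sufficiently strong centered Gaussian or symmetric bimodal fields [8–10].

By the FKG inequality, (H) implies that the infinite-volume Gibbs measure is almost surely unique. We denote its expectation by $\langle\cdot\rangle$ and define

$$G(x)=\overline{\langle\sigma_0\sigma_x\rangle-\langle\sigma_0\rangle\langle\sigma_x\rangle},\qquad D(x)=\overline{\langle\sigma_0\rangle\langle\sigma_x\rangle}-\overline{\langle\sigma_0\rangle}\;\overline{\langle\sigma_x\rangle}.$$

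**Theorem 1.** *Assume (H). There are a norm $\tau$ on $\mathbb R^d$ and strictly positive functions $A_G,A_D$, all real-analytic on the unit sphere, such that with $\hat x=x/\|x\|$,*

$$G(x)=\frac{A_G(\hat x)}{\|x\|^{(d-1)/2}}\,e^{-\tau(x)}\,(1+o(1)),\qquad D(x)=\frac{A_D(\hat x)}{\|x\|^{(d-3)/2}}\,e^{-\tau(x)}\,(1+o(1))$$

*as $\|x\|\to\infty$, uniformly in the direction.*

Thus the power in $D$, and in the full averaged correlation $G+D$, is the Ornstein–Zernike power with $d$ replaced by $d-2$. In $d=3$ the decay is purely exponential. In $d=2$ the prefactor grows like $\|x\|^{1/2}$.

The second result gives the line shape along a lattice axis. Let $m=\tau(e_1)$, and let $\omega(k)=2(\cosh m-\cos k)$ be the lattice version of $k^2+m^2$.

**Theorem 2.** *Assume (H). There are $a>0$, $b>0$, $b'\in\mathbb R$ and $\varepsilon>0$ such that*

$$\sum_xe^{ikx_1}G(x)-\frac{a}{\omega(k)}\qquad\text{and}\qquad\sum_xe^{ikx_1}D(x)-\frac{b}{\omega(k)^2}-\frac{b'}{\omega(k)}$$

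*extend analytically to the strip $|\operatorname{Im}k|<m+\varepsilon$.*

We assume (H) from now on. The positive constants $c,C$ may change from line to line. They may depend on the model and on the vector $\theta$ fixed in Section IV. They never depend on $x$, on the parameter $t$ introduced below, or on the cluster under consideration.

## III. Real replicas

### A. Representation of the correlation functions

Take two independent replicas $\sigma,\sigma'$ in the same fields. Independently, declare each edge *open* with probability $p=1-e^{-4J}$. Call a site *occupied* if $(\sigma_u,\sigma_u')=(+,-)$. Write $u\leftrightarrow v$ if $u$ and $v$ are joined by a path of open edges all of whose sites are occupied.

Put $\kappa=(\sigma-\sigma')/2$. Given $\sigma+\sigma'$, the nonzero $\kappa_u$ form an Ising model with coupling $2J$ and no field. The open edges between equal nonzero values form its Fortuin–Kasteleyn (FK) representation, in which every cluster without a fixed spin has a uniformly random sign. Consequently $\delta_{u,r}$ is the probability of $u\leftrightarrow B(u,r)^c$ when the two replicas have boundary conditions $+$ and $-$. With equal boundary conditions, the same fact gives

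$$\langle\sigma_u\sigma_v\rangle-\langle\sigma_u\rangle\langle\sigma_v\rangle=4\operatorname{Prob}(u\leftrightarrow v). \tag{1}$$

Say that $u$ has an *arm of length $r$* if an open path from $u$ leaves $B(u,r)$ and all its sites before the exit are occupied. This event increases with $\sigma$ and decreases with $\sigma'$. By FKG, for every pair of boundary conditions on $B(u,r)$,

$$\operatorname{Prob}(u\text{ has an arm of length }r)\le\delta_{u,r}. \tag{2}$$

In particular all clusters are finite, (1) passes to infinite volume, and $G$ decays exponentially.

To represent $D$ we use two *layers*, each consisting of two replicas and its own open edges. The layers have fields $h^1$ and $h^2$, and are independent given the fields. Independently at each site, $h^1_u$ and $h^2_u$ are one common sample of the field with probability $t$, and two independent samples otherwise. Let $\mathbb P_t$ and $\mathbb E_t$ refer to the joint law of everything, and let $\leftrightarrow_a$ denote connection in layer $a$.

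Define the cavity field $\phi_z$ by $\langle\sigma_z\rangle=\tanh(h_z+\phi_z)$. It does not depend on $h_z$, and $|\phi_z|\le2dJ$.

**Lemma 1.** *There are positive functions $\psi_t$ on $[-2dJ,2dJ]^2$, with $\log\psi_t$ bounded and Lipschitz uniformly in $t$, such that*

$$D(x)=16\int_0^1dt\sum_z\mathbb E_t\big[\psi_t(\phi^1_z,\phi^2_z)\,;\ 0\leftrightarrow_1z\leftrightarrow_2x\big]. \tag{3}$$

*Proof.* The orthogonal decomposition of square-integrable functions of independent variables [21] gives

$$\mathbb E_t\big[\langle\sigma_0\rangle_{h^1}\langle\sigma_x\rangle_{h^2}\big]=\sum_St^{|S|}c_S,\qquad\sum_S|c_S|<\infty,$$

where $S$ ranges over finite sets of sites. Hence

$$D(x)=\sum_{S\neq\emptyset}c_S=\sum_z\int_0^1\sum_{S\ni z}t^{|S|-1}c_S\,dt .$$

The inner sum is the expectation with $h^1_z=h^2_z$, minus the expectation with $h^1_z,h^2_z$ independent.

Conditioning on $\sigma_z$ gives $\langle\sigma_v\rangle=I'_v+I_v\langle\sigma_z\rangle$, where $I_v,I_v'$ do not depend on $h_z$. The inner sum therefore equals

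$$\mathbb E_t\Big[I_0(h^1)I_x(h^2)\operatorname{Cov}_h\big(\tanh(h+\phi_z^1),\tanh(h+\phi_z^2)\big)\Big],$$

where $h$ is a single sample of the field. On the other hand, the thermal covariance of $\sigma_v$ and $\sigma_z$ is $I_v\operatorname{sech}^2(h_z+\phi_z)$. By (1), formula (3) holds with

$$\psi_t(\phi,\phi')=\frac{\operatorname{Cov}_h(\tanh(h+\phi),\tanh(h+\phi'))}{\mathbb E_t[\operatorname{sech}^2(h^1_z+\phi)\operatorname{sech}^2(h^2_z+\phi')]}.$$

The numerator is strictly positive, being the covariance of two strictly increasing functions of a non-constant variable. Numerator and denominator are smooth and positive on a compact set of parameters $(t,\phi,\phi')$, which gives the stated regularity. ∎

### B. Surface tension

Let $\Delta\subset V$ be finite, and allow some spins in $V\setminus\Delta$ to be pinned to given values. Let $Z(\alpha,\xi)$ be the partition function of one replica with configuration $\alpha$ on $\Delta$ and $\xi$ outside $V$. The *tension*

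$$\mathcal T(\Delta,V)=\log\frac{Z(+,+)Z(-,-)}{Z(+,-)Z(-,+)}$$

depends only on the fields in $V\setminus\Delta$. We write $\partial W$ for the set of sites of $W$ that have a neighbour outside $W$.

**Lemma 2.** *The following hold, with the pinning imposed throughout.*

*(a) If $f\ge0$ depends on the spins in $\Delta$, then $\mu_V^\xi(f)\le e^{2\mathcal T}\mu_V^{\xi'}(f)$ for all $\xi,\xi'$.*

*(b) If $\sigma=+$ and $\sigma'=-$ on $\Delta\cup V^c$, then $\operatorname{Prob}(\Delta\leftrightarrow V^c)=1-e^{-\mathcal T}$.*

*(c) If $\Delta\subset W\subset V$, then $\mathcal T\le8dJ\sum_{u\in\partial W}\delta_u$. Here $\delta_u$ may be taken to be $1$, or to be $\delta_{u,r}$ if $B(u,r)\subset V\setminus\Delta$ contains no pinned site.*

*Proof.* (a) By FKG, the function

$$\log\frac{Z(\alpha,\xi)Z(-,-)}{Z(\alpha,-)Z(-,\xi)}$$

increases in $\alpha$ and in $\xi$, so it lies in $[0,\mathcal T]$. Hence the density of $\mu_V^\xi$ with respect to $\mu_V^-$ on $\Delta$ lies in $[e^{-\mathcal T},e^{\mathcal T}]$.

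(b) The product $Z(+,+)Z(-,-)$ has $\kappa=1$ on $\Delta\cup V^c$. The product $Z(+,-)Z(-,+)$ has $\kappa=1$ on $\Delta$ and $\kappa=-1$ on $V^c$. Their FK expansions coincide, except that the second forbids connections between $\Delta$ and $V^c$.

(c) Sum over the spins in $V\setminus W$, including all couplings not inside $W$. Let $f(\sigma_{\partial W})$ be the logarithm of the ratio of the results for $\xi=+$ and $\xi=-$. A spin flip changes $f$ by at most $8dJ$. By Jensen's inequality,

$$\mathcal T=-\log\langle e^{-f}\rangle^{++}-\log\langle e^{f}\rangle^{--}\le\langle f\rangle^{++}-\langle f\rangle^{--}.$$

In a monotone coupling of these two measures, the spins at $u$ differ with probability at most $\delta_u$. ∎

Write $\Delta^w$ for the set of sites within distance $w$ of $\Delta$. Write $\mathbf T$ for the sum of the tensions of the four replicas, without pinning.

**Lemma 3.** *Fix $\lambda>0$. If $w$ is large and $\operatorname{diam}\Delta\le w^2$, then $\mathbb E_t\,e^{\lambda\mathbf T(\Delta,\Delta^w)}\le2$.*

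*Proof.* By Hölder's inequality it suffices to treat one replica. Put $s=\lfloor w^{1/(2d)}\rfloor$. Averaging Lemma 2(c) over $W=\Delta^k$, $w/3<k\le2w/3$, gives

$$\mathcal T\le \frac Cw\sum_{u\in\Delta^w}\delta_{u,s}.$$

Split the sites into $M=(2s+1)^d$ classes, within each of which the $\delta_{u,s}$ are independent. For large $w$ we have $C\lambda M/w\le1$. Hölder's inequality over the classes, and the bound $e^y\le1+2y$ on $[0,1]$, give

$$\overline{e^{\lambda\mathcal T}}\le\exp\big(2|\Delta^w|\,\overline{\delta_{0,s}}\big).$$

The right side tends to $1$ by (H). ∎

### C. The bias of the fields

Let $\Delta\subset V$. Let $h,h'$ be field configurations of the two layers that agree outside $\Delta$, and let $\mu_h,\mu_{h'}$ be the corresponding laws of the four replicas. On the spins outside $V$, the density of $\mu_h$ with respect to $\mu_{h'}$ is $\mu^\xi_{V,h'}(f)/\mu_{h'}(f)$. Here $f$ is the ratio of the Boltzmann weights, which depends only on the spins in $\Delta$. Lemma 2(a) and Bayes' formula give, for every $F\ge0$ depending on the fields in $\Delta$,

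$$e^{-2\mathbf T(\Delta,V)}\,\mathbb E_tF\le\mathbb E_t[F\mid\text{fields off }\Delta,\ \text{spins off }V]\le e^{2\mathbf T(\Delta,V)}\,\mathbb E_tF. \tag{4}$$

Taking $\Delta=V=\{u\}$ shows that $\mathbb P_t$ has *finite energy*: any prescribed values on $k$ sites and edges have probability at least $c^k$, given all other spins and edges.

For a ball of radius $r$, the deterministic bound on the tension gives only a factor $e^{Cr^{d-1}}$ in (4). The next lemma replaces it by a constant.

**Lemma 4.** *If $F\ge0$ depends on the fields in $B(u,r)$, then almost surely*

$$\mathbb E_t[F\mid\text{fields and spins off }B(u,2r)]\le C\,\mathbb E_tF,$$

*with $C$ independent of $r$.*

*Proof.* Bounded $r$ is covered by (4). For large $r$, let $w=\lceil2\sqrt r\rceil$, $n=\lfloor r/w\rfloor$ and $\Delta_k=B(u,2r-kw)$. Denote the conditional expectation in the statement by $\mathbb E'$, and put

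$$X_k=2\mathbf T(\Delta_k,\Delta_{k-1}),\qquad a_k=\mathbb E'e^{X_k}.$$

The variable $X_{k+1}$ depends on the fields in $\Delta_k$. By (4) and Lemma 3,

$$\mathbb E'[e^{2X_{k+1}}\mid\text{fields off }\Delta_k]\le2e^{X_k}.$$

The Cauchy–Schwarz inequality gives $a_{k+1}\le\sqrt{2a_k}$. Lemma 2(c) gives $a_1\le e^{Cr^{d-1}}$. Therefore $\log(a_n/2)\le C2^{-n}r^{d-1}$, which is bounded. Finally $B(u,r)\subset\Delta_n$, so (4) gives $\mathbb E'F\le a_n\,\mathbb E_tF$. ∎

## IV. Geometry of long clusters

### A. Diagrams and necks

The *explored graph* of an occupied site consists of its cluster, all open edges touching the cluster, and the endpoints of these edges. We record the values of $(\sigma,\sigma')$ on all its vertices. Geometrically, we regard it as a union of sites and unit segments in $\mathbb R^d$.

On the event $0\leftrightarrow_1z\leftrightarrow_2x$, let $\Gamma^a$ be the explored graph of $z$ in layer $a$. The *diagram* $\Gamma$ is the pair $(\Gamma^1,\Gamma^2)$ with the marked points $0,z,x$. We call $z$ the *junction*, and we also write $\Gamma$ for the set $\Gamma^1\cup\Gamma^2$. For an event $E$, which may depend on $z$, put

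$$\mathbb M_x(E)=\sum_z\mathbb P_t(0\leftrightarrow_1z\leftrightarrow_2x,\ E),$$

and let $M_x$ be the total mass. Everything in Sections IV and V applies equally to the diagrams of $G$. For these one fixes $z=x$ and omits layer 2 and the factor $\psi_t$, so that $M_x=G(x)/4$.

Define

$$K=\Big\{\theta\in\mathbb R^d:\sum_xe^{\theta\cdot x}G(x)<\infty\Big\},\qquad\tau(x)=\sup_{\theta\in K}\theta\cdot x.$$

The set $K$ is convex and has the lattice symmetries. It contains a neighbourhood of $0$, and it is bounded by finite energy. Thus $\tau$ is a norm. Approximating the supremum by a maximum over a finite subset of $K$ gives

$$\sum_xe^{(1-\eta)\tau(x)}G(x)<\infty\qquad\text{for every }\eta>0. \tag{5}$$

Fix $\theta\in\partial K$. Call a family of events *negligible* if

$$\mathbb M_x(E)\le Ce^{-\theta\cdot x-c|x|}\qquad\text{for all }x.$$

Let $e$ be a unit lattice vector maximizing $\theta\cdot e$, and put $\ell(u)=\theta\cdot u/\theta\cdot e$. Then $\ell(e)=1$ and $|\ell(u)|\le|u|$. Convexity and symmetry of $K$ give $\tau(u)\ge(\theta\cdot e)|u|/d$. We use the nested convex cones

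$$\mathcal Y_i=\Big\{u\in\mathbb R^d:\ell(u)\ge\frac{i\,|u|}{12d}\Big\},\quad 1\le i\le4,\qquad\mathcal Y=\mathcal Y_3 .$$

For $i\ge2$ they satisfy

$$u\in\mathcal Y_i,\ u'\notin\mathcal Y_{i-1}\quad\Longrightarrow\quad|u-u'|\ge c\max(|u|,|u'|). \tag{6}$$

An edge $[y,y+e]$ is a *cone edge* of the diagram if

$$0\in y-\mathcal Y,\qquad x\in y+e+\mathcal Y,\qquad\Gamma\subset(y-\mathcal Y)\cup[y,y+e]\cup(y+e+\mathcal Y).$$

It is the only lattice edge joining these two cones, because $\ell$ changes by at most $1$ along an edge. A *neck* is a cone edge that belongs to only one of $\Gamma^1,\Gamma^2$.

**Proposition 5.** *For some $\varepsilon>0$, the event that $\Gamma$ has fewer than $\varepsilon|x|$ necks is negligible.*

The proof occupies the rest of this section. We may assume that $|x|$ is large.

### B. The skeleton

Fix a small $\eta>0$ and then a large $N$. Put $w=\lceil N^{2/3}\rceil$ and $U=\{u\in\mathbb Z^d:\tau(u)\le N\}$. We consider open paths in the two clusters of $z$, allowed to change layer only at $z$.

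Set $v_0=0$ and $\Lambda_i=\bigcup_{k\le i}(v_k+U^{2w+1})$. Let $v_{i+1}$ be the lexicographically first site $v\notin\Lambda_i$, adjacent to $\Lambda_i$, from which such a path leaves $v+U$ while avoiding $\Lambda_i$. Stop when there is none. The *skeleton* is the resulting set $\{v_0,\dots,v_n\}$. Considering the last exit from $\Lambda_n$ of a path from $0$, we see that all of $\Gamma$ is within $\tau$-distance $3N$ of the skeleton.

The skeleton determines its own order, since $v_{i+1}$ is the first of its remaining points adjacent to $\Lambda_i$. It is a connected set in a graph of degree at most $CN^d$. There are therefore at most $(CN^d)^n$ skeletons with $n+1$ points. Each is compatible with at most $CN^d(n+1)$ positions of $z$.

Fix the skeleton and $z$. Its points have mutual $\tau$-distances larger than $N$, so at most $5^d$ of them satisfy $z\in v_i+U^1$. For every other $i\ge1$, the following event $E_i$ occurs: in one of the layers, $v_i$ is connected to the complement of $v_i+U$ inside $\Delta_i=(v_i+U^1)\setminus\Lambda_{i-1}$. By (1) and (5), $\mathbb P_t(E_i)\le C_\eta e^{-(1-\eta)N}$.

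The sets $\Delta_i^w$ are disjoint. The Markov property, the independence of the fields and Lemma 2(a) give

$$\mathbb P_t\Big(\bigcap_iE_i\Big)\le\prod_i\mathbb E_t\max_\xi\mu^\xi_{\Delta_i^w}(E_i)\le\prod_i\mathbb E_t\big[e^{2\mathbf T(\Delta_i,\Delta_i^w)};E_i\big],$$

where $\mu^\xi$ includes all replicas and edges. By Hölder's inequality and Lemma 3, each factor is at most $2\,\mathbb P_t(E_i)^{1-\eta}$. For large $N$, the skeletons with $n+1$ points thus have total mass at most $C_Ne^{-(1-3\eta)Nn}$.

Join each $v_i$, $i\ge1$, to an earlier point by a segment of $\tau$-length at most $(1+\eta)N$. Attach $x$ by a segment of $\tau$-length at most $3N$. This gives a polygonal tree $\mathbb T$ containing $0$ and $x$, whose total $\tau$-length $|\mathbb T|$ satisfies

$$\mathbb M_x(|\mathbb T|\ge\lambda)\le C_Ne^{-(1-5\eta)\lambda}. \tag{7}$$

Since $|\mathbb T|\ge\tau(x)$ and $\eta$ is arbitrary,

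$$M_x\le C_\eta e^{-(1-\eta)\tau(x)}\qquad\text{for every }\eta>0. \tag{8}$$

In particular, *events of mass at most $Ce^{-c|x|}M_x$ are negligible*.

Put $X=\theta\cdot x$. If $X\le\tau(x)/2$, then (8) already gives the bound required in Proposition 5. Assume therefore that $X>\tau(x)/2$. Fix the value of $N$ corresponding to $\eta=10^{-3}$. By (7), we may restrict to the event $|\mathbb T|\le1.01X$.

### C. Cone edges

Project the $\tau$-length measure of $\mathbb T$ by $u\mapsto\theta\cdot u$, and subtract Lebesgue measure on $[0,X]$. Since $|\theta\cdot u|\le\tau(u)$, the result is a positive measure $\nu$, of mass at most $X/100$. By the Hardy–Littlewood maximal inequality, all $s$ outside a set of measure $24X/100$ satisfy

$$\nu[s-a,s+a]\le a/4\qquad\text{for all }a\ge0.$$

Take such an $s\in[0,X]$ and a point $y\in\mathbb T$ with $\theta\cdot y=s$. For $u\in\mathbb T$, let $a$ be the largest deviation of the projection from $s$ along the arc from $y$ to $u$. This arc has length at most $2a+a/4$. Its projection covers twice an interval of length $a-|\theta\cdot(u-y)|$, so that length is at most $a/4$. Hence

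$$|\theta\cdot(u-y)|\ge 3a/4\ge\tau(u-y)/3,$$

and $\mathbb T\subset(y-\mathcal Y_4)\cup(y+\mathcal Y_4)$.

Choose well separated values of $s$, and round the points $y$ to the lattice. Since $\Gamma$ is close to $\mathbb T$, (6) gives an integer constant $R$ and a set $Y$ of $n=\lceil c|x|\rceil$ sites with the following properties, where $Q_y=y+[-2R,2R]^d$.

1. For $y\in Y$, each edge of $\Gamma$ lies in $y-\mathcal Y$, in $y+e+\mathcal Y$, or within distance $R$ of $y$.
2. For $y\in Y$, the first of these cones contains $0$ and the second contains $x$. Each of the other cubes $Q_{y'}$ lies in one of the two.
3. The cubes have mutual distances larger than $2$, and contain none of $0,z,x$.

The *core* of $Q_y$ consists of the lattice sites and edges in $Q_y$ that lie in $(y-\mathcal Y)\cup[y,y+e]\cup(y+e+\mathcal Y)$. The core is connected. Indeed, a shortest lattice path from $0$ to a site of $\mathcal Y$ stays in $\mathcal Y$ if its steps are ordered by decreasing $\ell$.

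We define a surgery at $y$, performed in each layer $a$ whose cluster meets $Q_y$. By properties 1 and 2 there is at least one such layer. Occupy the sites of the core and open its edges. Close all other edges touching $Q_y$, except the edges of $\Gamma^a$ that have an endpoint outside $Q_y$. By property 1, these last edges end in the core. The surgery thus replaces the part of $\Gamma^a$ inside $Q_y$ by the core, preserves the rest, and makes $[y,y+e]$ a cone edge.

Perform the surgery at all points of a set $S\subset Y$ of size $k$, and call the new diagram $\Gamma'$. We claim that a cone edge $[y',y'+e]$ of $\Gamma'$ outside the cores was already a cone edge of $\Gamma$. Each core, being connected, lies on one side of this edge. Suppose that the core at $y$ lies in $y'+e+\mathcal Y$; the other case is symmetric. That cone contains $y-2Re$, hence contains $y-2Re+\mathcal Y$, and hence contains every point within distance $R$ of $y$. So it contains everything that was removed at $y$, which proves the claim.

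Let $E$ be the event that $|\mathbb T|\le1.01X$ and $\Gamma$ has fewer than $k$ cone edges. On $E$, the diagram $\Gamma'$ has at most $C_1k$ cone edges, and these include the edges at $S$. Any given $\Gamma'$ is therefore compatible with at most $2^{C_1k}$ sets $S$. Applying finite energy for each $z$ and $S$, and summing, we obtain

$$\binom nk\mathbb M_x(E)\le C^k\,2^{C_1k}M_x .$$

Take $k=\lceil2\varepsilon|x|\rceil$ with $\varepsilon$ small. Then $\mathbb M_x(E)\le e^{-k}M_x$, so $E$ is negligible.

### D. Separation of the two layers

Suppose that $\Gamma$ has at least $k$ cone edges but fewer than $k/2$ necks. Then at least $k/4$ cone edges on one side of $z$ belong to both layers. The two sides are treated in the same way, so consider the side of $0$.

Condition on the fields, on all spins, and on the edges of layer 1. List the cone edges $b_i=[y_i,y_i+e]$ of $\Gamma^1$, regarded as a diagram from $0$ to $z$, in order of decreasing $\ell$. Let $F_i$ be the following event in layer 2: when $b_i$ is declared closed, the cluster of $z$ contains $x$ and $y_i+e$, and its explored graph lies in $y_i+e+\mathcal Y$. Each of the cone edges under consideration is some $b_i$ for which $F_i$ occurs.

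The event $F_i$ is determined by the edges other than $b_i$ that touch $y_i+e+\mathcal Y$. Reveal these increasing sets of edges in turn. When $F_i$ is found to occur, the edge $b_i$ is still unrevealed, and it must be open for any later $F_{i'}$ to occur. Each $F_i$ also implies $z\leftrightarrow_2x$. The event that at least $k/4$ of the $F_i$ occur therefore has mass at most $p^{k/4-1}M_x$. This is negligible, and Proposition 5 is proved. ∎

## V. Renewal structure

### A. Memory lengths

Fix a diagram with necks $[y_j,y_j+e]$, $1\le j\le n$, ordered by increasing $\ell$. Removing the necks leaves *pieces* $\gamma_0,\dots,\gamma_n$. The pieces before the one containing the junction involve only layer 1, and those after it involve only layer 2.

Put $q_j=y_j+e/2$. We extend this sequence by

$$q_j=(j-k_0-\tfrac12)e\quad(j\le0),\qquad q_j=x+(k_1+j-n-\tfrac12)e\quad(j>n),$$

where $k_0,k_1\ge0$ are the least integers with $\gamma_0\subset-k_0e+\mathcal Y$ and $\gamma_n\subset x+k_1e-\mathcal Y$. Pieces with indices outside $[0,n]$ are empty. For all $j$,

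$$q_{j+1}-q_j\in e+\mathcal Y,\qquad\gamma_j\subset(q_j+\mathcal Y)\cap(q_{j+1}-\mathcal Y).$$

Let $A_j$ be the event that the spins take the values recorded on $\gamma_j$. For given fields, define

$$g_j=\mu_h(A_j\mid A_0\cap\dots\cap A_{j-1}),$$

multiplied by $\psi_t(\phi_z^1,\phi_z^2)$ if $\gamma_j$ contains the junction. Different pieces are adjacent only through necks. The weight of the diagram in (1) or (3) is therefore

$$p^n\prod_j\pi(\gamma_j)\ \mathbb E_t\prod_jg_j, \tag{9}$$

where $\pi(\gamma_j)$ is the probability of the open and closed edges prescribed by the piece $\gamma_j$.

We approximate $g_j$ from below by local quantities. For $r\ge0$, let

$$V_{j,r}=(q_{j-r}+\mathcal Y_1)\cap(q_{j+r+1}-\mathcal Y_1)\cap\mathbb Z^d.$$

This finite set contains the sites of $\gamma_{j-r},\dots,\gamma_{j+r}$, and meets no other piece. Define

$$g_{j,r}=\min_\xi\mu^\xi_{V_{j,r}}(A_j\mid A_{j-r}\cap\dots\cap A_{j-1}),$$

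where $\xi$ ranges over the boundary conditions of all replicas. For the junction piece, multiply by the minimum of $\psi_t$ as each cavity field ranges between its values under the $-$ and $+$ boundary conditions on $V_{j,r}$. By the Markov property and FKG, $0<g_{j,r}\le g_{j,r+1}\le g_j$.

The range of each cavity field has length $\frac12\mathcal T(\{z\},V_{j,r})$. Lemmas 1 and 2(a) thus give

$$g_{j,r}\ge e^{-T_{j,r}}g_j, \tag{10}$$

where $T_{j,r}$ is a constant times a sum of at most six tensions $\mathcal T(\Delta,V_{j,r})$. In each of them $\Delta\subset\gamma_j$, and only sites of $\Gamma$ are pinned. Both $g_{j,r}$ and $T_{j,r}$ depend only on the fields in $V_{j,r}$.

### B. Loss of memory along a diagram

We will use the following covering estimate twice.

**Lemma 6.** *Let $\rho_k\ge0$ be integer random variables indexed by $n$ consecutive integers. Suppose that*

$$\operatorname{Prob}(\rho_k=r_k\text{ for all }k\in I)\le\prod_{k\in I}Ce^{-cr_k}$$

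*whenever the $r_k$ are positive and the intervals $[k-2r_k,k+2r_k]$, $k\in I$, are disjoint. Then, for $L\ge L_0(c,C)$, the intervals $[k-2\rho_k,k+2\rho_k]$ with $\rho_k\ge L$ cover more than $n/L^2$ integers with probability at most $e^{-c'n/L^2}$.*

*Proof.* Let $X$ be the number of covered integers. By the Vitali covering lemma, some disjoint subfamily satisfies $X\le13\sum\rho_k$. Summing over all possible subfamilies gives

$$\mathbb E\,e^{cX/26}\le\Big(1+C\sum_{r\ge L}e^{-cr/2}\Big)^n.$$

Markov's inequality completes the proof. ∎

Let $\mathbb Q$ be the law $\mathbb P_t$ conditioned on the diagram.

**Lemma 7.** *Uniformly in the diagram and in $j$,*

$$\mathbb E_{\mathbb Q}[T_{j,0}\mid\text{fields off }V_{j,0}]\le C_2,\qquad\mathbb E_{\mathbb Q}[\min(1,T_{j,r})\mid\text{fields off }V_{j,r}]\le Ce^{-cr}.$$

*Proof.* Write $V=V_{j,r}$, and condition throughout on the fields off $V$. It suffices to treat one tension $\mathcal T=\mathcal T(\Delta,V)$. Define $W\subset V$ in the same way as $V$, with $\mathcal Y_2$ in place of $\mathcal Y_1$. Call $q_{j-r}$ and $q_{j+r+1}$ its *tips*.

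Call $B(u,s)$ *free* if $s\ge1$ and $B(u,2s)\subset V\setminus\Gamma$. For free balls whose doubles are disjoint, successive applications of Lemma 4 give

$$\mathbb E_{\mathbb Q}\prod_i\delta_{u_i,s_i}\le\prod_iCe^{-cs_i}. \tag{11}$$

By (6), there are constants $c_1\in(0,\frac12)$ and $\rho_*$ such that $B(u,\lfloor c_1\rho\rfloor)$ is free for $\rho\ge\rho_*$ in the following two situations.

- (i) The site $u$ is in $\partial W$, and $\rho$ is its distance to the nearer tip.
- (ii) The site $u\in W$ satisfies $|\ell(u-q_k)|\le1$ for some $j-r<k\le j+r$, and $\rho=|u-q_k|$.

In case (ii), $u$ is at distance at least $c\rho$ from the double cone $q_k\pm\mathcal Y_2$, which contains $\Gamma$ and both tips. We choose $c_1$ so that the ball also avoids this double cone.

The first bound now follows from Lemma 2(c), case (i) and (11), because at most $C(1+\rho)^d$ sites lie within distance $\rho$ of a tip.

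For the second bound we may take $r$ large. Given the fields, sample the auxiliary pair of replicas of Lemma 2(b), with new independent edges. Since $\min(1,\mathcal T)\le2(1-e^{-\mathcal T})$, it suffices to bound the probability of $\Delta\leftrightarrow V^c$ in this system. By (2), the bound (11) also holds for the probability of simultaneous arms in the free balls.

Follow a path from $\Delta$ to $V^c$ up to the last site $u^*$ before it first leaves $W$. Suppose that $u^*$ is at distance $\rho\ge r/2$ from the nearer tip. The path starts in $\Gamma$, so $u^*$ has an arm in its free ball. The total probability of this case is at most $\sum_{\rho\ge r/2}C\rho^de^{-c\rho}\le Ce^{-cr}$.

Otherwise $u^*$ is within $r/2$ of a tip, say $q_{j+r+1}$; the other tip is treated symmetrically. The path then crosses, inside $W$, each of the hyperplanes

$$H_k=\{\ell=\ell(q_k)\},\qquad j<k\le j+r/2.$$

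Take $L$ large. Let $\mathcal K$ consist of those indices $k$ in this range that are multiples of $C_3L$, where $C_3$ is a large integer. For $k\in\mathcal K$, the *gate* at $k$ is the set of edges $uu'$ with

$$\ell(u)\le\ell(q_k)<\ell(u'),\qquad|u-q_k|\le L.$$

By (6), we can fix $C_3$, independently of $L$, so that the gates are disjoint and all gates other than the one at $k$ lie in $q_k\pm\mathcal Y_2$.

For $k\in\mathcal K$, consider the sites $u$ as in (ii) with $|u-q_k|>L$ that have, in their free ball, an arm using no gate edge. Let $\rho_k$ be the largest value of $\lceil|u-q_k|\rceil$ among them. Put $\rho_k=0$ if there is no such site, or if $k\notin\mathcal K$.

Suppose that $k\in\mathcal K$ and $\rho_k=0$. Then the first crossing of $H_k$ by the path uses the gate at $k$. Otherwise the part of the path before that crossing, read backwards, would supply an arm of the kind just described. So the gate at $k$ contains an open edge.

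The doubled free ball responsible for $\rho_k$ lies within distance $2\rho_k$ of $q_k$, and $|q_k-q_{k'}|\ge|k-k'|$. By (11) and a union bound over the sites $u$, the variables $\rho_k$, $j<k\le j+r$, satisfy the hypothesis of Lemma 6 with constants independent of $L$. Moreover $|\mathcal K|\ge r/(3C_3L)$ for large $r$. Fix $L$ large. Then, except with probability $e^{-cr}$, at least half of the indices in $\mathcal K$ have $\rho_k=0$.

The family $(\rho_k)$ is independent of the gate edges. Each gate is entirely closed with probability at least $(1-p)^{CL^d}$, independently of the others. Hence the path exists with probability at most $Ce^{-cr}$. ∎

### C. Renewal equations

By (10) and Lemma 7, $g_{j,r}\uparrow g_j$ almost surely. Put $g_{j,-1}=0$, and insert in (9) the expansion

$$g_j=\sum_{r_j\ge0}(g_{j,r_j}-g_{j,r_j-1}),$$

all of whose terms are nonnegative. This attaches a *mark* $r_j$ to each piece. Call the $k$-th neck a *renewal* if none of the intervals $[j-r_j,j+r_j]$ contains both $k-1$ and $k$.

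**Proposition 8.** *The marked diagrams from $0$ to $x$ with at most two renewals have total weight at most $Ce^{-\theta\cdot x-c|x|}$.*

*Proof.* Fix a diagram with $n$ necks. Sample the fields from $\mathbb Q$, and then sample independent marks with $\operatorname{Prob}(r_j\le r)=g_{j,r}/g_j$. Since $\psi_t$ is bounded, Proposition 5 reduces the claim to showing that at most two renewals occur with probability at most $Ce^{-cn}$.

Given the fields, $r_j>r$ has probability at most $\min(1,T_{j,r})$. Disjoint index intervals $[j-r,j+r]$ give disjoint sets $V_{j,r}$. By Lemma 7, the marks therefore satisfy the hypothesis of Lemma 6. Fix $L$ large and call a mark *long* if $r_j\ge L$. Except with exponentially small probability, the intervals of the long marks cover at most $(n+1)/L^2$ integers.

Choose $\lfloor n/(2L)\rfloor$ disjoint groups of indices of the form $[k-L,k+L-1]\subset[0,n]$. Call a group *good* if the sum of its $T_{j,0}$ is at most $8C_2L$. By Lemma 7 and Markov's inequality, each group is good with probability at least $3/4$, given the status of all the others. Except with exponentially small probability, there are thus at least $n/(8L)$ good groups containing no covered integer.

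Now condition on the fields and on the positions and values of the long marks. The remaining marks are independent, and $r_j=0$ has probability at least $e^{-T_{j,0}}$. In each of the groups just found, all marks vanish with probability at least $e^{-8C_2L}$, independently of the other groups. When they do, the central neck $k$ is a renewal. A binomial estimate completes the proof. ∎

Cut each marked diagram at its renewals into *blocks*, assigning each renewal edge to the block before it. We need three observations.

First, the weight factorizes over the blocks. The factor $g_{j,r_j}-g_{j,r_j-1}$ depends only on the pieces of its own block, and on the fields strictly between the hyperplanes $\{\ell=\ell(q_k)\}$ that bound that block. The first and last blocks use half-spaces. The fields in these regions are independent.

Second, blocks can be concatenated freely. Because $\mathcal Y+\mathcal Y\subset\mathcal Y$, each joint of a concatenation is a neck. For the same reason, whether an edge inside a block is a neck does not depend on the other blocks.

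Third, a block without the junction involves a single layer, whose fields have the original law. Its weight is thus the same in either layer, for every $t$, and in the diagrams of both $G$ and $D$.

Let $\mathsf L(y),\mathsf P(y),\mathsf R(y)$ be the total weights of the first, intermediate and last blocks with displacement $y$ and without the junction. Let $\mathsf L',\mathsf P',\mathsf R'$ be the corresponding weights for blocks with the junction, integrated over $t$. Let $G_0$ and $D_0$ collect the diagrams without renewals, and put $\mathsf U=\sum_{n\ge0}\mathsf P^{*n}$. Then (1) and (3) become the exact identities

$$\tfrac14G=G_0+\mathsf L*\mathsf U*\mathsf R, \tag{12}$$

$$\tfrac1{16}D=D_0+\mathsf L'*\mathsf U*\mathsf R+\mathsf L*\mathsf U*\mathsf R'+\mathsf L*\mathsf U*\mathsf P'*\mathsf U*\mathsf R. \tag{13}$$

Equation (13) has the form of a first variation of (12), and $\mathsf P'$ plays the role of the eigenvalue splitting in [4].

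Every piece with mark $0$ is a block of positive weight. A straight path, with a change of layer at $z$ where needed, therefore shows that

$$\mathsf L(e),\ \mathsf P(e),\ \mathsf P'(e),\ \mathsf R(0)>0. \tag{14}$$

A long straight path with one perpendicular step in the middle shows in addition that the support of $\mathsf P$ generates $\mathbb Z^d$.

Proposition 8 bounds $G_0$, $D_0$ and the convolutions $\mathsf L*\mathsf R$, $\mathsf L'*\mathsf R$, $\mathsf L*\mathsf R'$, $\mathsf L*\mathsf P*\mathsf R$ and $\mathsf L*\mathsf P'*\mathsf R$. By (14), each of the eight kernels $\mathsf F\in\{G_0,D_0,\mathsf L,\mathsf P,\mathsf R,\mathsf L',\mathsf P',\mathsf R'\}$ then satisfies

$$0\le\mathsf F(y)\le Ce^{-\theta\cdot y-c|y|}. \tag{15}$$

## VI. Correlation functions and structure factors

### A. Proof of Theorem 1

Write $\hat{\mathsf F}(\zeta)=\sum_ye^{\zeta\cdot y}\mathsf F(y)$. By (15), the transforms of the eight kernels are analytic when $\operatorname{Re}\zeta$ is close to $\theta$.

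By (12), the set $K$ coincides near $\theta$ with $\{\hat{\mathsf P}<1\}$. In particular $\hat{\mathsf P}(\theta)=1$. The support of $\mathsf P$ lies in $e+\mathcal Y$ and spans $\mathbb R^d$, so $\hat{\mathsf P}$ has nonzero gradient and positive definite Hessian at $\theta$. Since $\theta\in\partial K$ was arbitrary, $\partial K$ is an analytic hypersurface of strictly positive curvature. Each direction $\hat x$ is the outer normal at a unique point $\zeta\in\partial K$. This point depends analytically on $\hat x$, and $\tau(x)=\zeta\cdot x$.

By compactness, it suffices to treat the directions for which $\zeta$ is close to $\theta$. Then $e^{\zeta\cdot y}\mathsf P(y)$ is a probability distribution with mean $v=\nabla\hat{\mathsf P}(\zeta)$, and $x=\lambda v$ for some $\lambda>0$.

Let $S_n$ be the random walk that stays in place with probability $1/2$ and otherwise takes a step from this distribution. Its steps have mean $v/2$, exponential tails and a non-degenerate covariance $\Sigma$. It is strongly aperiodic, because the support of $\mathsf P$ generates $\mathbb Z^d$. Comparing generating functions gives

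$$e^{\zeta\cdot y}\mathsf U(y)=\frac12\sum_n\operatorname{Prob}(S_n=y),\qquad e^{\zeta\cdot y}(\mathsf U*\mathsf U)(y)=\frac14\sum_n(n+1)\operatorname{Prob}(S_n=y).$$

We evaluate these sums as in [22]. Put $y_n=y-nv/2$. The local central limit theorem gives, uniformly in $y$ and $\zeta$,

$$\operatorname{Prob}(S_n=y)=\frac{e^{-y_n\cdot\Sigma^{-1}y_n/(2n)}+o(1)}{(2\pi n)^{d/2}\sqrt{\det\Sigma}}.$$

Applying the resulting bound $Cn^{-d/2}$ to slightly tilted step distributions gives also

$$\operatorname{Prob}(S_n=y)\le Cn^{-d/2}\exp\big(-c\min(|y_n|^2/n,\,|y_n|)\big).$$

The two sums are therefore bounded, for all $y$, by $C(1+|y|)^{-(d-1)/2}$ and $C(1+|y|)^{-(d-3)/2}$ respectively.

If $y-x$ stays bounded as $\lambda\to\infty$, only the terms with $n=2\lambda+O(\sqrt\lambda)$ contribute to leading order. They form a Gaussian Riemann sum, and we obtain

$$e^{\zeta\cdot y}\mathsf U(y)\sim c(\zeta)\lambda^{-(d-1)/2},\qquad e^{\zeta\cdot y}(\mathsf U*\mathsf U)(y)\sim c(\zeta)\lambda^{-(d-3)/2},$$

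where $c(\zeta)=(4\pi)^{-(d-1)/2}(\det\Sigma\;v\cdot\Sigma^{-1}v)^{-1/2}$.

Insert these asymptotics in (12) and (13). By (15), dominated convergence applies to the remaining convolutions, and the last term of (13) dominates the others. Thus

$$G(x)\sim4\,\hat{\mathsf L}(\zeta)\hat{\mathsf R}(\zeta)\,c(\zeta)\,\lambda^{-(d-1)/2}e^{-\tau(x)},\qquad D(x)\sim4\,\hat{\mathsf P}'(\zeta)\,\lambda\,G(x).$$

Here $\lambda=\|x\|/\|v\|$. All coefficients are analytic in $\zeta$, and they are strictly positive by (14). ∎

### B. Proof of Theorem 2

By convexity and symmetry, $me_1\in\partial K$. Take $\theta=me_1$, so that $e=e_1$, and evaluate all transforms at $\zeta=se_1$ with $s=ik$. By (8), $\hat G$ and $\hat D$ are analytic for $|\operatorname{Re}s|<m$. They are even and $2\pi i$-periodic.

Near the line $\operatorname{Re}s=m$, equations (12) and (13) continue them as

$$\tfrac14\hat G=\hat G_0+\frac{\hat{\mathsf L}\hat{\mathsf R}}{1-\hat{\mathsf P}},\qquad\tfrac1{16}\hat D=\hat D_0+\frac{\hat{\mathsf L}'\hat{\mathsf R}+\hat{\mathsf L}\hat{\mathsf R}'}{1-\hat{\mathsf P}}+\frac{\hat{\mathsf L}\hat{\mathsf P}'\hat{\mathsf R}}{(1-\hat{\mathsf P})^2}.$$

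Since $\mathsf P(e_1)>0$, the only zero of $1-\hat{\mathsf P}$ on this line is $s=m$, modulo $2\pi i$, and this zero is simple. By periodicity and compactness there is no other zero in a thin strip around the line.

By (14), $\hat G$ has a simple pole and $\hat D$ a double pole at $s=m$, with positive leading coefficients in powers of $(m-s)^{-1}$. The function $\omega=2(\cosh m-\cosh s)$ is even and periodic, with simple zeros at $\pm m$. We can therefore match the principal parts at $m$ by $a/\omega$ and $b/\omega^2+b'/\omega$, with $a,b>0$. By evenness, the same terms remove the poles at $-m$. ∎

## VII. Conclusions

At positive temperature and under (H), the squared Lorentzian is the exact leading singularity of the disconnected structure factor of the RFIM, for every non-degenerate field law and every $d\ge2$. For Gaussian fields in the plane this covers all positive temperatures, all uniform fields and all disorder strengths. The degeneracy of replica sectors found for chains in [4] corresponds to the appearance of the same renewal kernel on the two sides of the junction. The coefficient of the double pole cannot vanish, because it is a sum of nonnegative weights that are not all zero.

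Our estimates are not uniform as a critical point is approached, so they say nothing about critical exponents. They also do not cover zero temperature, where inequality (4) is lost. Random couplings would require a further idea, since the positivity in Lemma 1 rests on the monotonicity of the magnetizations in the fields.
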